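# A Short Proof of a Corrected Decentralized Static Output Feedback Theorem for Large Scale Switched T-S Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper revisits the Linear Matrix Inequality (LMI) conditions of Jabri, Belkhiat, Guelton and Manamanni for decentralized static output feedback control of interconnected switched Takagi-Sugeno (T-S) systems. Their theorem is false as printed. We relocate one block, restore a factor present in their derivation, and require the jump factors to be at most one. We then prove exponential stability under arbitrary switching, and an $H_\infty$ bound whose level is the sum of the local levels. The proof uses one quadratic Lyapunov function and one test vector. It needs no descriptor system, Schur complement or analysis of switching instants, and one of the four original LMI families is dropped. The individual levels are recovered under an additional linear condition. Four numerical examples show that each correction addresses a real failure.**

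*Keywords*— Switched fuzzy system, decentralized control, static output feedback, common quadratic Lyapunov function.

## I. INTRODUCTION

A large network is usually controlled through its parts, each controller seeing only a local measurement. When the parts are nonlinear and change their operating mode, switched T-S models allow the design to be expressed by LMIs. The difficulty is to make local conditions account for both the interconnections and the switching.

Jabri, Belkhiat, Guelton and Manamanni [1] proposed such conditions for static output feedback, following work on switched interconnected systems in [2]-[4]. Their proof, the only earlier one known to us, rewrites the closed loop as a descriptor system and differentiates a multiple non-quadratic Lyapunov function. It imports a derivative bound from [3], and reaches the LMIs by congruences and Schur complements. The computation is made once for stability and again for disturbance attenuation. Descriptor redundancy also underlies the later tracking design [5].

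The contribution of this paper is a short proof based on two observations. First, with jump factors at most one, the jump LMIs force all the Lyapunov matrices of a subsystem to coincide. Second, the performance LMI, evaluated at one vector, gives a dissipation inequality that contains both conclusions. Since the printed statement is false, what we prove is a corrected statement; Remark 1 lists the changes. For larger jump factors we also prove the flow and jump estimates sought in [1].

The ingredients are classical. That unit jump factors lead to a common Lyapunov function is familiar in switched systems [6]. Evaluating an LMI where its slack terms vanish is the easy direction of Finsler's lemma [7], which is applied to T-S output feedback in [8]. Adding local storage functions goes back to [9], [10]. No result of these papers is needed in the proofs.

Section II states the problem. Section III contains the theorem and its proof. Section IV gives the counterexamples, and Section V concludes.

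## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider $n\ge2$ subsystems. Subsystem $i$ has state $x_i$, input $u_i$, output $y_i$, disturbance $w_i$ and finitely many modes $j$. Each mode has finitely many fuzzy rules $s$, with membership functions $h_s\ge0$ of sum one. In the active mode,

$$\dot x_i=A_hx_i+B_hu_i+B^w_hw_i+\sum_{\alpha\ne i}\big(F_{\alpha,h}x_\alpha+B^{w_\alpha}_hw_\alpha\big),\qquad y_i=C_hx_i. \tag{1}$$

**Notations**: Every quantity with a rule index also depends on $(i,j)$, and this dependence is not displayed. The subscript $h$ means that each rule index is averaged:

$$G_h=\sum_sh_sG_s,\qquad Y_h=\sum_{s,k,l}h_sh_kh_lY_{skl}.$$

We put $N=1/(n-1)$, $x=(x_1,\dots,x_n)$ and $w=(w_1,\dots,w_n)$. The Euclidean norm is $|\cdot|$, the $L_2[0,\infty)$ norm is $\|\cdot\|$, and $*$ is a block determined by symmetry. To *evaluate* a matrix $M$ at a vector $a$ is to form $a^TMa$.

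The switching laws are arbitrary, with finitely many switches in bounded time. Between switches the membership functions are absolutely continuous in time. Relations involving derivatives are understood almost everywhere.

The decentralized control laws of [1] are

$$u_i=K_h(X^9_h)^{-1}y_i,\qquad X^9_k>0. \tag{2}$$

The closed-loop vector field is bounded by a constant times $|x|+|w|$, so there is no finite escape time.

**Problem 1**: Find gains in (2) that give (1) the following property.

**Definition 1**: The closed loop has robust $H_\infty$ performance with levels $\gamma_i^2$ if two conditions hold.

- **Condition 1** *(Stability condition)*: For $w\equiv0$, the origin is asymptotically stable.
- **Condition 2** *(Robustness condition)*: For $x(0)=0$, every $w\in L_2$ and every $i$,

$$J_i:=\|x_i\|^2\le\gamma_i^2\|w\|^2. \tag{3}$$

## III. LMI BASED DECENTRALIZED CONTROLLER DESIGN

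***Theorem***: Assume that $\dot h_s\ge\lambda_s$ for every rule of the active mode of each subsystem. Let $\varsigma_i>0$, and let the jump factors of each subsystem satisfy $0<\mu_{j\to j^+}\le1$. Suppose that there exist

- symmetric positive definite matrices $X^1_k,X^5_k,X^9_k$, of the sizes of $x_i,u_i,y_i$;
- symmetric matrices $W_{skl}$, gains $K_l$, and scalars $\tau_{i\alpha}>0$ for $\alpha\neq i$,

such that, for all $i$ and $\alpha\ne i$, all modes $j,j^+$ of subsystem $i$, all rules $s,k,l,\nu$ of $j$ and all rules $k^+$ of $j^+$,

$$X^1_\nu+W_{skl}>0, \tag{4}$$

$$\begin{bmatrix}-\mu_{j\to j^+}X^1_k&X^1_k\\X^1_k&-X^1_{k^+}\end{bmatrix}\le0, \tag{5}$$

$$\begin{bmatrix}
N\Gamma_{skl}+\tau_{i\alpha}EF_{\alpha,s}F_{\alpha,s}^TE^T&*&*&*&*\\
NX^1_kE^T&-NI&*&*&*\\
X_k&0&-\tau_{\alpha i}I&*&*\\
N(EB^w_s)^T&0&0&-N\varsigma_i^2I&*\\
(EB^{w_\alpha}_s)^T&0&0&0&-\varsigma_i^2I
\end{bmatrix}<0. \tag{6}$$

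Here $E=[I\ \ 0\ \ 0]^T$, $X_k=\operatorname{diag}(X^1_k,X^5_k,X^9_k)$, $\Phi_{skl}=\sum_\nu\lambda_\nu(X^1_\nu+W_{skl})$ and

$$\Gamma_{skl}=\begin{bmatrix}
A_sX^1_k+X^1_kA_s^T-\Phi_{skl}&*&*\\
X^5_kB_s^T&-2X^5_k&*\\
C_sX^1_k&K_l^T&-2X^9_k
\end{bmatrix}.$$

Then the closed loop (1)-(2) with $w\equiv0$ is globally exponentially stable, uniformly over the switching laws. For $x(0)=0$ and $w\in L_2$,

$$\sum_iJ_i\le\varsigma^2\|w\|^2,\qquad\varsigma^2:=\sum_i\varsigma_i^2. \tag{7}$$

In particular, Definition 1 holds with $\gamma_i=\varsigma$ for every $i$.

**Proof**:

***Step 1** (One Lyapunov matrix per subsystem)*: Evaluating (5) at the vectors $(a,a)$ gives $(2-\mu_{j\to j^+})X^1_k\le X^1_{k^+}$, hence $X^1_k\le X^1_{k^+}$. The pairs $(j,k)$ and $(j^+,k^+)$ are arbitrary, so all these matrices equal one matrix $X^1$.

Since $\sum_\nu\lambda_\nu\le\sum_\nu\dot h_\nu=0$, (4) gives $\Phi_{skl}=(\sum_\nu\lambda_\nu)(X^1+W_{skl})\le0$.

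Put $p=(X^1_h)^{-1}x_i$ and $v_i=x_i^Tp$. Then $v_i$ is a fixed positive definite quadratic form in $x_i$. Its derivative is $2p^T\dot x_i$, so

$$\dot v_i\le2p^T\dot x_i-p^T\Phi_hp. \tag{8}$$

***Step 2** (One test vector)*: Put $q=(X^5_h)^{-1}u_i$, $r=(X^9_h)^{-1}y_i$ and $\zeta=(p,q,r)$. Multiplying out,

$$\zeta^T\Gamma_h\zeta=2p^T(A_hx_i+B_hu_i)-p^T\Phi_hp+2q^T(K_hr-u_i)+2r^T(C_hx_i-y_i), \tag{9}$$

and the last two terms vanish by (2) and (1).

Evaluate (6) at $(\zeta,\ x_i,\ Ex_i/\tau_{\alpha i},\ w_i,\ w_\alpha)$ and average with the weights $h_sh_kh_l$. Since $X_h\zeta=(x_i,u_i,y_i)$, we obtain

$$\begin{aligned}
&N\big(\zeta^T\Gamma_h\zeta+|x_i|^2+2p^TB^w_hw_i-\varsigma_i^2|w_i|^2\big)\\
&\quad+\sum_sh_s\tau_{i\alpha}|F_{\alpha,s}^Tp|^2+\frac{|x_i|^2}{\tau_{\alpha i}}+2p^TB^{w_\alpha}_hw_\alpha-\varsigma_i^2|w_\alpha|^2\le0.
\end{aligned} \tag{10}$$

The sum over $s$ is at least $2p^TF_{\alpha,h}x_\alpha-|x_\alpha|^2/\tau_{i\alpha}$, because $|\tau_{i\alpha}F_{\alpha,s}^Tp-x_\alpha|^2\ge0$. Add (10) over the $1/N$ indices $\alpha\ne i$. By (9) and (1), the terms containing $p$ then add up to the right side of (8). Therefore

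$$\dot v_i+|x_i|^2+\sum_{\alpha\ne i}\Big(\frac{|x_i|^2}{\tau_{\alpha i}}-\frac{|x_\alpha|^2}{\tau_{i\alpha}}\Big)\le\varsigma_i^2|w|^2. \tag{11}$$

On summing over $i$, the terms in parentheses cancel. So $V=\sum_iv_i$ satisfies

$$\dot V+|x|^2\le\varsigma^2|w|^2. \tag{12}$$

***Condition 1***: Take constants $c_1,c_2>0$ with $c_1|x|^2\le V\le c_2|x|^2$. For $w\equiv0$, (12) gives $\dot V\le-V/c_2$. Hence $|x(t)|^2\le(c_2/c_1)e^{-t/c_2}|x(0)|^2$.

***Condition 2***: Integrating (12), with $V(0)=0$ and $V\ge0$, gives (7). ∎

*Remark 1 (Relation to the printed theorem)*: Conditions (4)-(6) correspond to [1, (13)-(15)]. The fourth family [1, (16)] is not needed. There are four corrections, justified in the same order by Examples 1-4.

1. In [1], the input matrix enters $\Gamma$ as $X^9B^T$ in block $(3,1)$. Here it enters as $X^5B^T$ in block $(2,1)$. The printed position comes from an exchange of $u_i$ and $y_i$ in the algebraic rows of [1, (10)].
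2. In [1], the jump factors are only required to be positive. That is insufficient under arbitrary switching.
3. The factor $N$ on $\Gamma$ and on the performance term appears in the derivation [1, (34)] but is lost in [1, (15)]. It equals one when $n=2$.
4. In [1], (3) is claimed with $\gamma_i=\varsigma_i$. The inequality actually studied there, [1, (28)], is summed over $i$, as is (7).

We also fix three misprints in [1, (15)]. The undefined $X^2$ is read as $X^1$, in agreement with (3). The matrix $B^{w_\alpha}$ is placed in the state row, as (1) requires. The last diagonal block carries $\varsigma_i^2$, as in [1, (34)].

The individual levels are recovered under a condition that is linear in the $\tau_{i\alpha}$.

***Corollary***: Under the hypotheses of the Theorem, suppose that $\varsigma_i^2\tau_{i\alpha}=\varsigma_\alpha^2\tau_{\alpha i}$ for all $\alpha\ne i$. Then (3) holds with $\gamma_i=\varsigma_i$.

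**Proof**: All the $J_i$ are finite by (7). Choose $i$ to maximize $J_i/\varsigma_i^2$. Then $J_\alpha/\tau_{i\alpha}\le J_i/\tau_{\alpha i}$ for every $\alpha\neq i$, so integrating (11) gives $J_i/\varsigma_i^2\le\|w\|^2$. ∎

Larger jump factors allow the Lyapunov matrices to differ. The estimates sought in [1] for this case follow from the same computation.

***Proposition***: Assume the hypotheses of the Theorem, but with arbitrary positive jump factors, and let $v_i=x_i^T(X^1_h)^{-1}x_i$. Then (11) and (12) hold between switches, and $v_i^+\le\mu_{j\to j^+}v_i$ at a switch $j\to j^+$ of subsystem $i$. Consequently:

- The conclusions of the Theorem hold over all switching laws that use only transitions with $\mu_{j\to j^+}\le1$.
- For $w\equiv0$ and any switching law, $V(t)\le\bar\mu^{\sigma(t)}e^{-t/c_2}V(0)$ with a constant $c_2>0$. Here $\bar\mu\ge1$ bounds the jump factors, and $\sigma(t)$ counts the switches of all subsystems up to time $t$.

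**Proof**: By $\sum_\nu\dot h_\nu=0$ and (4),

$$\dot X^1_h=\sum_\nu\dot h_\nu(X^1_\nu+W_h)\ge\Phi_h.$$

Since $\dot v_i=2p^T\dot x_i-p^T\dot X^1_hp$, inequality (8) still holds, and Step 2 applies unchanged.

At a switch, average (5) over $k$ and $k^+$ with the outgoing and incoming memberships. Evaluate the result at $(p,p^+)$, the values of $p$ before and after the switch. This gives $-\mu_{j\to j^+}v_i+2v_i^+-v_i^+\le0$.

Bounds $c_1|x|^2\le V\le c_2|x|^2$ still hold, because each $X^1_h$ is a convex combination of finitely many positive definite matrices. Both consequences follow by integrating (12) from one switch to the next. ∎

Slack matrices such as $W$ were used in this way in [11]. The last estimate is the usual starting point of average dwell time arguments [12].

*Remark 2 (Output criterion)*: The variant [1, (11)] measures $y_i$ instead of $x_i$. To obtain (7) for it, replace $NX^1_kE^T$ in (6) by $N[0\ \ 0\ \ X^9_k]$, and the second entry of the test vector by $y_i$. The term $|x|^2$ in (12) becomes $\sum_i|y_i|^2$. The finitely many LMIs are strict and the test vector contains $x_i/\tau_{\alpha i}$, so a term $\varepsilon|x|^2$ with $\varepsilon>0$ may be added on the left. Stability follows as before.

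*Remark 3 (Conservatism)*: The proof also applies with $u_i=0$ and $\zeta=(p,0,0)$. Thus the hypotheses of the Theorem can hold only if the uncontrolled plant already satisfies its conclusions. This argument uses only block $(1,1)$ of $\Gamma$, so the limitation is not caused by relocating $B$.

## IV. NUMERICAL EXAMPLES

In each example every mode has one rule and $\lambda=0$, $W=0$. Hence $\Phi=0$ and (4) holds. Inputs and outputs are scalar. Unless stated otherwise, there is one mode, the system matrices and gains are zero, $X=I$, and all the $\tau_{i\alpha}$, $\varsigma_i$ and jump factors equal one. With one mode, (5) then holds.

Let $\Gamma'$ be $\Gamma$ with the printed placement of $B$: block $(2,1)$ is zero and block $(3,1)$ is $X^9B^T+CX^1$. By Schur complements, the printed conditions [1, (15), (16)] become

$$\Gamma'+E\big(\tau_{i\alpha}F_\alpha F_\alpha^T+X^1X^1+N\varsigma_i^{-2}B^w(B^w)^T\big)E^T+XX/\tau_{\alpha i}<0, \tag{13}$$

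$$\Gamma'+\sum_{\alpha\ne i}\big(\tau_{i\alpha}EF_\alpha F_\alpha^TE^T+XX/\tau_{\alpha i}\big)<0. \tag{14}$$

In (14) we take the more demanding reading of [1, (16)], in which the interconnection term is summed over $\alpha$. For $n=2$, (13) implies (14). If also $B=0$, then (13) is equivalent to (6).

**Example 1** *(Position of $B$)*: Take two uncoupled scalar subsystems with $A=-1$, $B=1$, $C=-1$. Let $X=\operatorname{diag}(1,2,1)$, $K=-2$ and $\tau_{12}=\tau_{21}=8$. The left side of (13) is

$$\begin{bmatrix}-7/8&0&0\\0&-7/2&-2\\0&-2&-15/8\end{bmatrix}<0.$$

Yet (2) gives $u_i=2x_i$, and the closed loop $\dot x_i=x_i$ is unstable.

**Example 2** *(Jump factors)*: Take two uncoupled subsystems, each switching between

$$A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix}\quad\text{and}\quad A^T.$$

In these modes let $X^1=\varepsilon\operatorname{diag}(5,1)$ and $X^1=\varepsilon\operatorname{diag}(1,5)$, respectively. Then (5) holds with all jump factors equal to $5$. In the first mode,

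$$AX^1+X^1A^T=\varepsilon\begin{bmatrix}-10&4\\4&-2\end{bmatrix}<0,$$

and the second mode differs by an exchange of coordinates. The other terms in the state block of (13) are $O(\varepsilon^2)$, and the remaining diagonal entries equal $-1$. So (13) and (6) hold for small $\varepsilon>0$.

Switching once per time unit gives the period map

$$e^{A^T}e^{A}=e^{-2}\begin{bmatrix}1&4\\4&17\end{bmatrix}.$$

Its largest eigenvalue is at least $17e^{-2}>1$, so the system is unstable.

**Example 3** *(The factor $N$)*: Take $n=5$ and

$$\dot x_i=-\tfrac{33}{4}x_i+2\sum_{\alpha\ne i}x_\alpha+w_i.$$

Let $X=\operatorname{diag}(1,\frac18,\frac18)$ and $\tau_{i\alpha}=\frac12$. The left sides of (13) and (14) are $-\operatorname{diag}(\frac{45}4,\frac7{32},\frac7{32})$ and $-\operatorname{diag}(\frac12,\frac18,\frac18)$.

If all the $w_i$ equal one signal $\omega$ and $x(0)=0$, each state solves $\dot x_i=-x_i/4+\omega$. This equation has $L_2$ gain $4$. Hence $\sum_iJ_i/\|w\|^2$ comes arbitrarily close to $16$, whereas $\varsigma^2=5$. Without the factor $N$, even the summed bound (7) fails.

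**Example 4** *(Individual levels)*: Take $\dot x_1=-2x_1+x_2$ and $\dot x_2=-2x_2+w_2$, with $\varsigma_2=1$. The left side of (13) is $-I$ for both subsystems, whatever the value of $\varsigma_1>0$. So both the printed and the corrected LMIs hold.

A nonzero $w_2$ produces a value $J_1>0$ that does not depend on $\varsigma_1$. Thus (3) with $\gamma_1=\varsigma_1$ fails when $\varsigma_1$ is small.

## V. CONCLUSION

With the corrections of Remark 1, the theorem of [1] follows from a single dissipation inequality for a quadratic function. The jump LMIs make the Lyapunov matrices equal, and the performance LMI yields the inequality when evaluated at one vector. The same computation gives the individual attenuation levels under a linear balance condition, and flow and jump estimates for arbitrary positive jump factors. By Remark 3, plants that are unstable without feedback require different LMIs.
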